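# When Model Predictive Control Is Distributionally Robust to Arbitrary Dependence between Stages

Claude

*Autonomous unpublished manuscript*

Model predictive control (MPC) is known to solve a distributionally robust control problem when its value function is convex in the noise, the noise is stage-wise independent, and the ambiguity set has a common mean and contains the point mass at that mean. We extend this equivalence to MPC whose forecast is revised using an observed signal that is identically distributed but may have any dependence between stages. Under a symmetry condition and a substitution condition on the deterministic plans, one MPC policy is exactly maximin optimal for every ambiguity set of signal distributions with finite means. Both conditions are void for a constant signal, which gives the known theorem. When the signal determines the noise, convexity in the noise is not needed. In that case we also give necessary and sufficient conditions for MPC to earn at least its predicted value, both for problems whose plans and marginal rewards are continuous and for single-store inventory problems. We verify the hypotheses for classes of hydrothermal scheduling and trading problems, some of arbitrary state dimension.

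Keywords: multistage stochastic optimization, model predictive control, distributionally robust optimization, serial dependence

## 1 Introduction

Data for a multistage stochastic optimization problem usually say more about the distribution in a single stage than about the dependence between stages. *Model predictive control* (MPC) avoids modelling either. It solves a deterministic problem based on a forecast, applies the first decision, and then forecasts again. It is natural to ask what guarantees such a simple method can have.

Keehan, Philpott, and Anderson [4, Theorem 1] give one answer through *distributionally robust optimization* (DRO). They assume deterministic dynamics and rewards that are convex in stage-wise independent noise. They show that MPC with the mean as its forecast solves the DRO problem for any ambiguity set that has this common mean and contains the point mass there. A later version [5] allows random constraints, provided that the Bellman operator preserves convexity of the value in the noise. It also shows that MPC then earns at least its predicted value if the true mean is known.

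These results have three limitations. First, the innovations must be independent, and we will see that otherwise the policy can lose an arbitrarily large amount. Second, the point mass must be admissible, which excludes knowledge of a positive variance or of a nondegenerate marginal distribution. Third, convexity is essential: for hydrothermal scheduling, [5] finds that MPC is distributionally *optimistic*. This leads us to ask:

> When does MPC solve a distributionally robust problem in which nothing is known about the dependence between stages?

We let the forecast depend on an observed signal, which we call the *level*. In the simplest case the level is the current price, and the forecast is that this price will persist. The levels have a common distribution, but their joint law is arbitrary.

Our main result, Theorem 4, assumes a symmetry condition, which is automatic for scalar levels, and a substitution condition. For a merchant, substitution says that reacting to a high price today never raises planned sales on a later day. If in addition the value is convex in the noise or the level determines the noise, then MPC is maximin optimal among all non-anticipative policies. This holds for every ambiguity set of level distributions with finite means, and the policy does not depend on that set. The theorem of [4] is the case of a single level.

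Unknown dependence has been studied in static and two-stage problems [1, 8], while dynamic DRO usually relies on rectangular ambiguity sets [3]. Among dynamic models with dependence, Xin and Goldberg [16] treat inventory control with martingale demand, and Nylöf et al. [11] establish optimality of affine policies for linear-quadratic control with temporally correlated noise. Cruise et al. [2] show that deterministic planning is optimal for a storage problem under a martingale model of costs. Kleer and van Leeuwaarden [7, Appendix A] observe that a seller of one item who faces arbitrarily correlated offers should accept the first, since nature can make all offers equal. Our upper bound uses the same choice by nature. The difficulty lies in the lower bound, because MPC keeps acting and nature can correlate the noise with its state.

Section 2 formulates the problem and proves the main theorem, and Section 3 gives a converse. Section 4 characterizes the single-store inventory problems to which the theorem applies and treats hydrothermal scheduling. Section 5 studies trading with several stores or several prices. Section 6 derives out-of-sample guarantees, and Section 7 discusses the scope of the results.

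## 2 Stochastic optimal control

At each stage $t=0,1,\ldots$ the controller observes a level $\theta_t\in\Theta$ and noise $\xi_t\in\Xi$, and then chooses the next state. A *policy* $\sigma$ makes this choice as a Borel function of the observations so far. Given $x_0\in\mathcal X$, a discount factor $\beta\in(0,1)$, and a law $Q$ for the observations, its value is

$$J(\sigma,Q)=\mathbb E_Q\Big[\sum_{t=0}^\infty\beta^tC_t(x_t,x_{t+1},\xi_t)\Big],\qquad x_{t+1}\in\mathcal Y_t(x_t,\xi_t).$$

When the current level is $\theta$, the forecast of $\xi_s$ is $m_s(\theta)$. Throughout, $K$ is a sufficiently large constant that does not depend on the stage.

**Assumption 1.**

(i) The set $\mathcal X$ is a closed subset of Euclidean space, and each $\mathcal Y_t:\mathcal X\times\Xi\rightrightarrows\mathcal X$ is continuous with non-empty compact values.

(ii) The sets $\Xi$ and $\Theta$ are convex Borel subsets of Euclidean spaces, and $\Theta$ has non-empty interior in $\mathbb R^d$. We allow $d=0$, in which case $\Theta$ is a point.

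(iii) The functions $C_t$ and $m_t:\Theta\to\Xi$ are continuous. For some Borel function $L$ we have $|C_t(x,y,\xi)|\le L(\xi)$ and $|m_t(\theta)|+L(m_t(\theta))\le K(1+|\theta|)$.

Let $W_t(x,\theta)$ be the optimal value, from state $x$ at stage $t$, of the deterministic problem with $\xi_s=m_s(\theta)$ for all $s\ge t$. By standard discounted dynamic programming, $W_t$ is continuous, $|W_t(x,\theta)|\le K(1+|\theta|)/(1-\beta)$, and $W_t(x,\theta)=V_t(x,m_t(\theta),\theta)$, where

$$V_t(x,\xi,\theta)=\max_{y\in\mathcal Y_t(x,\xi)}\{C_t(x,y,\xi)+\beta W_{t+1}(y,\theta)\}.\tag{1}$$

Fix a Borel maximizer $y_t(x,\xi,\theta)$ in (1). The *MPC policy* $\sigma_{\mathrm M}$ sets $x_{t+1}=y_t(x_t,\xi_t,\theta_t)$.

For a level $b$, write $\pi_t(x,b)=y_t(x,m_t(b),b)$. The *plan* for this level from state $x$ at stage $t$ is the path

$$z_{t,t}(x,b)=x,\qquad z_{t,s+1}(x,b)=\pi_s(z_{t,s}(x,b),b).$$

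It is optimal for the deterministic problem.

### 2.1 Exposure to the level

Our conditions concern the sensitivity of each planned stage reward to the level. We write $\int_\theta^{\theta'}$ for integration along the segment from $\theta$ to $\theta'$.

**Definition 1.** *Given Borel functions $e_t:\mathcal X\times\Theta\to\mathbb R^d$ with $|e_t|\le K$, let $e_{t,s}(x,b)=e_s(z_{t,s}(x,b),b)$. These functions are an* exposure *if, for all $t,x,\theta,\theta'$,*

$$W_t(x,\theta')-W_t(x,\theta)=\sum_{s\ge t}\beta^{s-t}\int_\theta^{\theta'}e_{t,s}(x,b)\cdot db.\tag{2}$$

An envelope argument, as in [9], gives the usual example.

**Lemma 2.** *Under Assumption 1, suppose that each $\mathcal Y_t$ is independent of $\xi$, and that $c_t(x,y,\theta)=C_t(x,y,m_t(\theta))$ is $K$-Lipschitz and differentiable in $\theta$. Then $e_t(x,b)=\nabla_\theta c_t(x,\pi_t(x,b),b)$ is an exposure. If $d=1$, differentiability may fail on a Borel null set independent of $(t,x,y)$, on which we set $e_t=0$.*

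*Proof.* The function $W_t(x,\cdot)$ is a maximum of $K/(1-\beta)$-Lipschitz functions, so it is absolutely continuous along each segment. Fix a non-exceptional $b$ inside the segment. The value of the fixed path $(z_{t,s}(x,b))_{s\ge t}$, as a function of the level, lies below $W_t(x,\cdot)$ and touches it at $b$. By dominated convergence, its gradient there is $\sum_{s\ge t}\beta^{s-t}e_{t,s}(x,b)$. The two functions therefore have the same derivative along the segment at almost every $b$, and integration gives (2). □

If the level is a price, $e_{t,s}(x,b)$ is simply the quantity that the plan sells at stage $s$.

Let $\Xi_t(\theta)\subseteq\Xi$ be a given set containing $m_t(\theta)$. It specifies the values that $\xi_t$ may take when the level is $\theta$. We say that *the level determines the noise* if $\Xi_t(\theta)=\{m_t(\theta)\}$ for all $t$ and $\theta$.

**Assumption 2.** There is an exposure with the following properties for all $t$ and $x$.

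(i) *Symmetry.* For $s\ge t$ there is a potential $w_{t,s}(x,\cdot)$ such that, for all $\theta,\theta'\in\Theta$,
$$w_{t,s}(x,\theta')-w_{t,s}(x,\theta)=\int_\theta^{\theta'}e_{t,s}(x,b)\cdot db.$$

(ii) *Substitution.* For $s>t$, all $\theta,b\in\Theta$, and all $\xi\in\Xi_t(\theta)$,
$$(\theta-b)\cdot\big[e_{t+1,s}(y_t(x,\xi,\theta),b)-e_{t,s}(x,b)\big]\le0.\tag{3}$$

For smooth exposures, (i) says that the Jacobian in $b$ is symmetric. It always holds when $d\le1$. Since $e_{t,s}(x,b)=e_{t+1,s}(\pi_t(x,b),b)$, condition (ii) says that acting on a higher level for one stage does not increase exposure at any later stage. Both conditions are void when $d=0$, and neither involves a probability distribution.

### 2.2 Robustness to dependence

We first decompose the reward of MPC along an arbitrary sequence of observations.

**Lemma 3.** *Under Assumptions 1 and 2(i), let $(x_t)$ be the MPC trajectory for a sequence with $\sum_t\beta^t(|\theta_t|+L(\xi_t))<\infty$. Define $\varphi_s=w_{0,s}(x_0,\cdot)$ and*

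$$G_s=V_s(x_s,\xi_s,\theta_s)-W_s(x_s,\theta_s),$$

$$D_s=\sum_{k<s}\int_{\theta_k}^{\theta_s}\big[e_{k+1,s}(x_{k+1},b)-e_{k,s}(x_k,b)\big]\cdot db.$$

*Then*

$$\sum_{t\ge0}\beta^tC_t(x_t,x_{t+1},\xi_t)=W_0(x_0,\theta_0)+\sum_{s\ge0}\beta^s\big[G_s+\varphi_s(\theta_s)-\varphi_s(\theta_0)+D_s\big].\tag{4}$$

*If also Assumption 2(ii) holds and $\xi_t\in\Xi_t(\theta_t)$ for all $t$, then every $D_s$ is non-negative.*

*Proof.* By (1), the reward at stage $t$ is $G_t+W_t(x_t,\theta_t)-\beta W_{t+1}(x_{t+1},\theta_t)$. The total reward is therefore

$$W_0(x_0,\theta_0)+\sum_{t\ge0}\beta^tG_t+\Delta,\qquad \Delta=\sum_{t\ge1}\beta^t\big[W_t(x_t,\theta_t)-W_t(x_t,\theta_{t-1})\big].\tag{5}$$

This step uses only Assumption 1, which makes the series absolutely convergent. By (2) and symmetry,

$$\Delta=\sum_{s\ge1}\beta^s\sum_{t=1}^s\big[w_{t,s}(x_t,\theta_t)-w_{t,s}(x_t,\theta_{t-1})\big].$$

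The exchange of sums is valid because each bracket is at most $K|\theta_t-\theta_{t-1}|$ in absolute value.

Fix $s$ and write $f_t=w_{t,s}(x_t,\cdot)$. The inner sum equals

$$f_s(\theta_s)-f_0(\theta_0)-\sum_{k<s}(f_{k+1}-f_k)(\theta_k).$$

Substituting $f_s=f_0+\sum_{k<s}(f_{k+1}-f_k)$ turns this into

$$f_0(\theta_s)-f_0(\theta_0)+\sum_{k<s}\big[(f_{k+1}-f_k)(\theta_s)-(f_{k+1}-f_k)(\theta_k)\big],$$

which is $\varphi_s(\theta_s)-\varphi_s(\theta_0)+D_s$. This proves (4).

Finally, at every point $b\ne\theta_k$ of the segment from $\theta_k$ to $\theta_s$, the direction of integration is a positive multiple of $b-\theta_k$. Each integrand in $D_s$ is thus non-negative by (3). □

The functions $\varphi_s$ play the part of the dual variables in problems with given marginals [6]. The sign of $D_s$ is in the spirit of the rearrangement inequalities used in stability analysis [15].

For a distribution $\nu$ on $\Theta$ with finite mean, let $\mathcal Q(\nu)$ be the set of all laws under which:

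- every $\theta_t$ has distribution $\nu$;
- every $\xi_t$ is integrable, lies in $\Xi_t(\theta_t)$ almost surely, and has conditional mean $m_t(\theta_t)$ given $\theta_t$ and all observations before stage $t$;
- $\sum_t\beta^t\mathbb E[L(\xi_t)]<\infty$.

No independence, Markov, mixing, or joint stationarity property is imposed on the levels. One member of $\mathcal Q(\nu)$ is the *frozen law* $Q_\nu$, under which $\theta_t=\theta_0$ and $\xi_t=m_t(\theta_0)$ for all $t$.

**Theorem 4.** *Under Assumptions 1 and 2, suppose either that every $V_t(x,\cdot,\theta)$ is convex, or that the level determines the noise. Then for every $\nu$ with finite mean, every $Q\in\mathcal Q(\nu)$, and every policy $\sigma$,*

$$J(\sigma,Q_\nu)\le\int W_0(x_0,\theta)\,\nu(d\theta)\le J(\sigma_{\mathrm M},Q).\tag{6}$$

*Consequently, let $\mathcal P$ be any non-empty set of such distributions, and let $\mathcal Q\subseteq\bigcup_{\nu\in\mathcal P}\mathcal Q(\nu)$ contain $Q_\nu$ for each $\nu\in\mathcal P$. Then*

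$$\sup_\sigma\inf_{Q\in\mathcal Q}J(\sigma,Q)=\inf_{Q\in\mathcal Q}J(\sigma_{\mathrm M},Q)=\inf_{\nu\in\mathcal P}\int W_0(x_0,\theta)\,\nu(d\theta).\tag{7}$$

*Proof.* Under $Q_\nu$, any policy generates a feasible path for the deterministic problem at level $\theta_0$. This gives the first inequality in (6).

Under $Q\in\mathcal Q(\nu)$, Lemma 3 applies almost surely. Discard the non-negative terms $D_s$ from (4). By Assumption 1 and the Lipschitz bound on $\varphi_s$, the remaining series can be integrated term by term. Each $\varphi_s$ is a deterministic function, so $\mathbb E[\varphi_s(\theta_s)]=\mathbb E[\varphi_s(\theta_0)]$. If the level determines the noise, then $G_s=0$. Otherwise, since $x_s$ depends only on earlier observations, the conditional Jensen inequality gives $\mathbb E[G_s]\ge0$. This proves the second inequality.

By (6), the first quantity in (7) is at most the third, and the third is at most the second. The second is clearly at most the first. □

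To recover the earlier results, take $d=0$, $m_t=\mu$, and $\Xi_t=\Xi$. Assumption 2 is then void. Convexity of $V_t$ holds in the setting of [4], where $V_t$ is a maximum of convex functions, and it also follows from the preservation hypothesis of [5]. Let nature draw each $\xi_t$ from a set of distributions with mean $\mu$ that contains the point mass at $\mu$, subject to the integrability above. Then (7) is Theorem 1 of [4] and of [5], stated for policies rather than functional equations, and (6) contains [5, Theorem 2].

At the other extreme, take $\xi_t=\theta_t$ and $m_t(\theta)=\theta$, which we call the *persistence forecast*. Then $\mathcal P$ is an ambiguity set for the noise itself. It may be a single known distribution, a moment set, or a Wasserstein ball.

## 3 A converse

Suppose that the level determines the noise. We call MPC *dependence-robust* if the second inequality in (6) holds for every $\nu$ with finite mean and every $Q\in\mathcal Q(\nu)$, from every starting stage and state. Equivalently, (7) holds for every $\mathcal P$ and $\mathcal Q$ as in Theorem 4, from every starting stage and state.

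The next result shows that symmetry is necessary for this property, and that substitution is the term-by-term form of a necessary condition. The proof uses cycles in the manner of Rochet [12].

**Theorem 5.** *Under Assumption 1, suppose that the level determines the noise, that each $\pi_t$ is continuous, and that there is a continuous exposure. Then MPC is dependence-robust if and only if this exposure satisfies Assumption 2(i) and $\sum_s\beta^sD_s\ge0$ for every eventually constant sequence of levels, from every starting stage and state.*

*Proof.* We may take the starting stage to be $0$.

For sufficiency, apply (4) to the levels $\theta_{\min\{t,T\}}$, which still have distribution $\nu$, and take expectations. This gives the required inequality for the stopped process. Stopping changes the expected reward by $O(\beta^T)$, so we can let $T\to\infty$.

For necessity, call a finite list of eventually constant sequences *balanced* if the multiset of their $t$-th entries does not depend on $t$. Apply dependence-robustness to the uniform law on such a list. By (5), the values of $\Delta$ over the list have a non-negative sum.

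Fix $t\ge1$ and a polygonal path $\gamma$ in $\Theta$, subdivided at points $b_0,\ldots,b_n$ that include its corners. Form the list whose $j$-th sequence, for $0\le j<n$, equals $b_j$ before stage $t$ and $b_{j+1}$ from stage $t$ onwards. By (2) and (5), the sum of $\Delta$ over this list is

$$\sum_{s\ge t}\beta^s\sum_{j<n}\int_{b_j}^{b_{j+1}}e_{t,s}\big(z_{0,t}(x_0,b_j),b\big)\cdot db.$$

As the mesh tends to zero, continuity and dominated convergence show that this tends to

$$I_t(\gamma)=\sum_{s\ge t}\beta^s\int_\gamma e_{0,s}(x_0,b)\cdot db.$$

If $\gamma$ is closed, the list is balanced, so $I_t(\gamma)\ge0$. Reversing $\gamma$ gives $I_t(\gamma)=0$. Also $I_0(\gamma)=0$ by (2). Taking differences shows that each $e_{0,s}(x_0,\cdot)$ integrates to zero around closed polygons, and hence has a potential $\varphi_s$.

Now take an eventually constant sequence $(\theta_t)$. For each $t$ with $\theta_t\ne\theta_{t-1}$, adjoin the list just constructed for stage $t$ and the segment from $\theta_t$ back to $\theta_{t-1}$. At stage $t$ this list replaces one copy of $\theta_t$ by one of $\theta_{t-1}$, so the combined list is balanced. Refining the subdivisions gives, for the original sequence,

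$$0\le\Delta-\sum_{t\ge1}\sum_{s\ge t}\beta^s\big[\varphi_s(\theta_t)-\varphi_s(\theta_{t-1})\big]=\Delta-\sum_{s}\beta^s\big[\varphi_s(\theta_s)-\varphi_s(\theta_0)\big].$$

By Lemma 3, the right-hand side is $\sum_s\beta^sD_s$. □

## 4 Inventory control with a single store

For a single store the characterization becomes a monotonicity test. Let $\mathcal X=[0,\bar x]$ and

$$\mathcal Y_t(x)=\{y\in\mathcal X:x-y\in S_t\},\qquad C_t(x,y,\xi)=r_t(x-y,\xi)-h_t(y),$$

where $S_t$ is a closed interval containing $0$. Here $r_t(u,\xi)$ is the reward from a net withdrawal $u\in[-\bar x,\bar x]$, and $h_t$ is a holding cost. The selling problem of [4] has $r_t(u,\xi)=\xi u$ and $S_t=[0,\infty)$. We break ties in (1) by taking the largest $y$.

**Assumption 3.** The sets $\Theta$ and $\Xi$ are intervals, and the level determines the noise. The forecasts $m_t$ are nondecreasing and uniformly Lipschitz. The functions $h_t$ and $r_t$ are continuous, $h_t$ is convex, and $r_t$ is concave in $u$. The derivative $\partial_\xi r_t(u,\xi)$ exists, is uniformly bounded, and is nondecreasing in $u$.

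**Theorem 6.** *Under Assumptions 1 and 3, the following are equivalent:*

(a) *MPC is dependence-robust;*

(b) *$\pi_t(x,\theta)$ is nonincreasing in $\theta$ for every $t$ and $x$;*

(c) *Assumption 2 holds.*

*Proof.* Theorem 4 shows that (c) implies (a).

Suppose that (b) fails, so that $y=\pi_t(x,\theta)<y'=\pi_t(x,\theta')$ for some $\theta<\theta'$. Start from $x$ at stage $t$ with level $\theta$ or $\theta'$, each with probability one half, and switch permanently to the other level at stage $t+1$. Twice the expected reward of MPC is

$$c_t(x,y,\theta)+c_t(x,y',\theta')+\beta W_{t+1}(y,\theta')+\beta W_{t+1}(y',\theta).$$

Since $r_t$ has increasing differences and $x-y>x-y'$, this is at most

$$\big[c_t(x,y,\theta')+\beta W_{t+1}(y,\theta')\big]+\big[c_t(x,y',\theta)+\beta W_{t+1}(y',\theta)\big].$$

The first bracket is at most $W_t(x,\theta')$. The second is strictly less than $W_t(x,\theta)$, because $y'$ exceeds the largest maximizer at level $\theta$. Thus (a) fails.

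To show that (b) implies (c), we first check that $\pi_t(x,b)$ and $x-\pi_t(x,b)$ are nondecreasing in $x$, by standard exchange arguments [14]. Let $x'=x+\delta$ with $\delta>0$, and let $y,y'$ be the decisions at $x,x'$.

If $y'<y$, then $x-y'$ and $x'-y$ lie between $x-y$ and $x'-y'$ and have the same sum. Exchanging the decisions is feasible and, by concavity of $r_t$, does not lower the sum of the two objectives. Hence $y$ is optimal at $x'$, contradicting the choice of $y'$.

If $y'>y+\delta$, use $y'-\delta$ at $x$ and $y+\delta$ at $x'$. This exchanges the withdrawals and moves the two inventories inwards without changing their sum. The function $\beta W_{t+1}(\cdot,b)-h_t$ is concave, since the deterministic problem is a concave program. Hence $y'-\delta>y$ is optimal at $x$, again a contradiction.

Lemma 2 gives the exposure

$$e_t(x,b)=m_t'(b)\,\partial_\xi r_t\big(x-\pi_t(x,b),m_t(b)\big),$$

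taken to be zero where some $m_s$ is not differentiable. It is nondecreasing in $x$, and by composition so is every $e_{t+1,s}(\cdot,b)$. Together with (b), this proves (3). Symmetry holds because $d=1$. □

### 4.1 Hydrothermal scheduling

Theorem 6 does not require convexity in the noise. Consider a reservoir, and let $\xi$ be demand minus inflow, taking values in a compact interval. After a net withdrawal $u$, a shortfall $\xi-u>0$ is met by thermal generation and a surplus is spilled. Thus $S_t=\mathbb R$, $h_t=0$, and $r_t(u,\xi)=-g(\xi-u)$, where the convex cost $g$ vanishes on $(-\infty,0]$.

The value is concave in $\xi$, so this is the case in which MPC with a fixed mean is optimistic [5, Corollary 1].

**Proposition 7.** *Suppose that $g$ is continuously differentiable and that $g'$ is strictly increasing and log-concave on $(0,\infty)$. Then MPC with the persistence forecast is dependence-robust. This includes $g(v)=(v_+)^q$ for every $q>1$.*

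*Proof.* We verify Theorem 6(b), starting without loss of generality at stage $0$. If $\theta\le0$, zero cost is attainable from every state, and $\pi_0(x,\theta)=\min\{\bar x,x-\theta\}$. This is nonincreasing in $\theta$ and at least $x$.

Let $\theta>0$. For $a\in[0,\theta)$, define $\lambda_t$ and $u_t\in[0,a]$ by

$$\lambda_t=\beta^tg'(\theta-u_t)=\min\{g'(\theta-a),\beta^tg'(\theta)\}.$$

Then $u_0=a$. Each $u_t$ is continuous and nondecreasing in $a$, and tends to $\theta$ as $a\uparrow\theta$. Also $u_t=0$ for large $t$, locally uniformly in $a$. Hence $\sum_tu_t$ increases continuously and strictly from $0$ to $\infty$, and equals $x$ for a unique $a$.

Let $(z_t)$ be the resulting inventories. The $\lambda_t$ are nonincreasing and tend to zero, and $\lambda_t>\lambda_{t+1}$ implies $z_{t+1}=0$. For any feasible withdrawals $u_t'$ with inventories $z_t'$, convexity and summation by parts give

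$$\sum_t\beta^t\big[g(\theta-u_t')-g(\theta-u_t)\big]\ge\sum_t\lambda_t(u_t-u_t')=\sum_t(\lambda_t-\lambda_{t+1})(z_{t+1}'-z_{t+1})\ge0.$$

The first inequality is strict if $u_0'\ne a$. Thus $\pi_0(x,\theta)=x-a\le x$.

Finally, $u_t$ is the least $u\in[0,a]$ satisfying

$$\log g'(\theta-u)-\log g'(\theta-a)\le t\log(1/\beta).$$

By log-concavity the left-hand side is nonincreasing in $\theta$. For fixed $a$, each $u_t$ is therefore nonincreasing in $\theta$. So the $a$ that solves $\sum_tu_t=x$ is nondecreasing in $\theta$, as required. □

## 5 Trading at random prices

We now verify Assumption 2 for trading problems, including problems of arbitrary state dimension. In this section the noise is a price $p_t=m_t(\theta_t)$ determined by the level, and Assumption 1 is in force.

### 5.1 A common price

Suppose that $n$ stores trade at one price. Let $d=1$ and $\mathcal X=[0,\bar x]^n$, require $x^i-y^i\in S_t$ for each $i$, and let

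$$C_t(x,y,p)=\sum_i\big[p(x^i-y^i)-g_t(x^i-y^i)-h_t^i(y^i)\big]-\sum_{i<j}h_t^{ij}(y^i-y^j).$$

All the cost functions are convex on $\mathbb R$. The last terms couple the stores, as with a penalty on imbalance between the cells of a battery. We write $\mathbf 1$ for the vector of ones.

**Proposition 8.** *Suppose that the $m_t$ are nondecreasing and uniformly Lipschitz, and that each $\alpha_t=m_t-\beta m_{t+1}$ is nondecreasing. Then Assumption 2 holds in either of the following cases:*

(a) *$n=1$, with ties broken as in Section 4;*

(b) *$n$ is arbitrary, $S_t=\mathbb R$, and $g_t(u)=\kappa_tu^2/2$ with $\kappa_t>0$.*

*Proof.* We first show that, for $c\ge0$,

$$\theta\le\theta'\ \text{ and }\ x'\le x+c\mathbf 1\quad\Longrightarrow\quad\pi_t(x',\theta')\le\pi_t(x,\theta)+c\mathbf 1.\tag{8}$$

The argument is the translation exchange of discrete convex analysis [10]. Let $z$ and $z'$ be the plans from $(x,\theta)$ and $(x',\theta')$. Put $v_s=(z_s'-z_s-c\mathbf 1)_+$, so that $v_t=0$.

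Let $\ell$ be a coordinate of a path, or the difference of two coordinates. The map $a\mapsto(a-c)_+$ is nondecreasing, 1-Lipschitz, and zero at zero, so $\ell(v)$ lies between $0$ and $\ell(z'-z)$. Hence $\ell(z+v)$ and $\ell(z'-v)$ lie between $\ell(z)$ and $\ell(z')$ and have the same sum. It follows that $z+v$ and $z'-v$ are feasible, and that their combined costs are no greater than those of $z$ and $z'$.

Summation by parts shows that the revenue of $z$ at level $\theta$ is

$$m_t(\theta)\,\mathbf 1\cdot x-\sum_{s\ge t}\beta^{s-t}\alpha_s(\theta)\,\mathbf 1\cdot z_{s+1}.$$

The exchange thus changes the combined revenue by $\sum_{s\ge t}\beta^{s-t}[\alpha_s(\theta')-\alpha_s(\theta)]\,\mathbf 1\cdot v_{s+1}\ge0$. So $z+v$ is also optimal. Since $z_{t+1}$ is the largest maximizer in case (a) and the only one in case (b), we have $v_{t+1}=0$. This proves (8). Case (a) now follows from Theorem 6.

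In case (b), the deterministic problem and the proof of (8) make sense for all initial states in $\mathbb R^n$. Fix $t$ and $b$. The function $M(x)=m_t(b)\,\mathbf 1\cdot x-W_t(x,b)$ has the form

$$M(x)=\min_y\Big\{\frac{\kappa_t}{2}|x-y|^2+H(y)\Big\},$$

with $H$ proper, closed, and convex. Such a Moreau envelope is continuously differentiable, with $\nabla M(x)=\kappa_t(x-\pi_t(x,b))$ [13, Theorem 2.26].

By (8), $\nabla M(x+c\mathbf 1)\ge\nabla M(x)$. Thus $M(x+c\mathbf 1)-M(x)$ is nondecreasing in every coordinate of $x$. Dividing by $c$ and letting $c\downarrow0$ shows that the same holds for $\mathbf 1\cdot\nabla M(x)$. The exposure from Lemma 2,

$$e_t(x,b)=m_t'(b)\,\mathbf 1\cdot\big(x-\pi_t(x,b)\big),$$

is therefore nondecreasing in $x$. By (8) with $c=0$, each $\pi_t$ is nondecreasing in the state and nonincreasing in the level. Hence every $e_{t+1,s}(\cdot,b)$ is nondecreasing, and (3) follows. Symmetry holds because $d=1$. □

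The condition on $\alpha_t$ says that discounted prices do not become more dispersed over time. It holds for the persistence forecast, and for $m_t(\theta)=\mu_t+\theta$ with any bounded seasonal pattern $(\mu_t)$.

The condition cannot be weakened for the class as a whole. Take $n=1$, $S_t=\mathbb R$, $g_t=0$, and $h_t(y)=(y-\bar x/2)^2/2$. Then $\pi_t(x,\theta)$ is the projection of $\bar x/2-\alpha_t(\theta)$ onto $[0,\bar x]$. If some $\alpha_t$ is not nondecreasing, Theorem 6 shows that MPC fails to be dependence-robust for large $\bar x$.

### 5.2 Several prices

Now let each of $n$ commodities have its own price. Take $d=n$, $\mathcal Y_t=\mathcal X$, and the persistence forecast.

**Proposition 9.** *Assumption 2 holds in either of the following cases:*

(a) *$C_t(x,y,p)=p\cdot(x-y)-h_t(y)$, where $\mathcal X$ is any compact set, the $h_t$ are continuous and uniformly bounded, and ties are broken independently of $x$;*

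(b) *$C_t(x,y,p)=p\cdot(x-y)-\frac12(x-y)^\top A(x-y)-\frac12y^\top By$, where $A$ and $B$ are positive definite and $\mathcal X$ is a box in coordinates that diagonalize both quadratic forms.*

*Proof.* In case (a), $W_{t+1}(y,b)-b\cdot y$ does not depend on $y$. Hence $\pi_t(b)$ maximizes $-(1-\beta)b\cdot y-h_t(y)$ over $\mathcal X$. The maximum is a convex function of $b$ with subgradient $-(1-\beta)\pi_t(b)$. So $\pi_t$ has a potential and satisfies

$$(\theta-b)\cdot(\pi_t(\theta)-\pi_t(b))\le0.$$

The exposures are $e_{t,t}(x,b)=x-\pi_t(b)$ and $e_{t,s}(x,b)=\pi_{s-1}(b)-\pi_s(b)$ for $s>t$, which proves symmetry. The bracket in (3) is $\pi_t(\theta)-\pi_t(b)$ for $s=t+1$ and zero afterwards, which proves substitution.

In case (b), pass to the stated coordinates and transform prices so as to preserve $p\cdot x$. This leaves Assumption 2 unchanged. The deterministic problem separates into $n$ instances of Proposition 8(a), and the $i$-th component of each exposure depends only on $(x^i,b^i)$. Adding the scalar potentials and the scalar inequalities (3) completes the proof. □

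Case (a) allows shared capacity, integer holdings, and nonconvex holding costs.

## 6 Out-of-sample performance

The guarantee in [5, Theorem 2] requires independence and knowledge of the true mean. Under Assumption 2, the persistence forecast gives a guarantee that requires neither, and that degrades continuously if the marginal distributions drift. Let $d_{\mathrm W}$ denote the 1-Wasserstein distance.

**Corollary 10.** *Suppose that Assumptions 1 and 2 hold with the persistence forecast. Let $Q$ be any law with marginals $P_t$ and $\sum_t\beta^t\mathbb E|\xi_t|<\infty$. Then*

$$J(\sigma_{\mathrm M},Q)\ge\mathbb E\big[W_0(x_0,\xi_0)\big]-K\sum_{t\ge1}\beta^td_{\mathrm W}(P_t,P_0).$$

*If the constraints do not depend on the noise and the rewards are convex in it, then also $\mathbb E[W_0(x_0,\xi_0)]\ge W_0(x_0,\mathbb E[\xi_0])$.*

*Proof.* Take expectations in (4), using $G_s=0$, $D_s\ge0$, and the fact that $\varphi_s$ is $K$-Lipschitz. Under the additional hypotheses, $W_0(x_0,\cdot)$ is a maximum of convex functions, so Jensen's inequality applies. □

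For identically distributed noise and convex rewards, MPC therefore secures the robust value $W_0(x_0,\mu)$ of [4] without an estimate of $\mu$. Two examples show why both revising the forecast and re-solving the problem matter.

### 6.1 A fixed forecast can fail

Consider the example of [4, Section 6]. One unit is to be sold, the holding cost is $y^2/2$, and prices are exponentially distributed with mean 1. MPC with the exact mean as a fixed forecast chooses $y=\min\{x,(\beta-p)_+\}$ [4, equation (12)].

Under the frozen law it holds $(\beta-p)_+$ forever, so its value is at most

$$1-\frac{\mathbb E\big[(\beta-p)_+^2\big]}{2(1-\beta)}.$$

The numerator tends to $1-2/\mathrm e>0$ as $\beta\to1$, so the value tends to $-\infty$. By Theorem 4 and Proposition 8, the robust value is 1 for every $\beta$. Thus independence cannot be removed from the theorem of [4] while keeping its forecast.

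### 6.2 A fixed plan can fail

In the setting of [4, Theorem 1], Jensen's inequality shows that following the initial deterministic plan is also maximin optimal. That theorem therefore does not distinguish MPC from open-loop control.

Suppose that two units are to be sold, at most one per stage, with no holding cost. Let the net price be $1$ or $-1$ with equal probability. By Theorem 4 and Proposition 8, MPC with the persistence forecast earns at least $(1+\beta)/2$ under every joint law, and no policy guarantees more.

Every schedule fixed in advance earns zero in expectation. Computing the plan after seeing the first price and then following it earns only $(1-\beta)/2$ if the price changes sign at stage 1. Under unknown dependence, re-solving strictly improves on both.

## 7 Discussion

We have shown that the equivalence between MPC and mean-matched DRO is the single-level case of a broader theorem. Under symmetry and substitution, the forecast may follow an identically distributed level with arbitrary dependence between stages, and the ambiguity set for its distribution needs neither a common mean nor a point mass. When the level determines the noise, convexity in the noise is unnecessary as well.

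The structural conditions are real restrictions. Symmetry is necessary in the setting of Theorem 5, and substitution is necessary for the single-store problems of Theorem 6. In higher dimensions we have proved necessity only for the summed form of substitution. All of our applications with a varying level take the noise to be determined by that level, and the deterministic problems are solved over the full horizon.

The guarantee is also a worst-case one. When prices are known to be independent, a policy that waits for favourable draws can earn more than one that expects the current price to persist. It remains open which forecasts, if any, make MPC optimal when the ambiguity set limits the strength of dependence and so excludes the frozen law.

## References

[1] Shipra Agrawal, Yichuan Ding, Amin Saberi, and Yinyu Ye. Price of correlations in stochastic optimization. *Operations Research*, 60(1):150–162, 2012.

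[2] James Cruise, Lisa Flatley, Richard Gibbens, and Stan Zachary. Optimal control of storage incorporating market impact and with energy applications. arXiv:1406.3653, 2014.

[3] Garud N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

[4] Dominic S. T. Keehan, Andy B. Philpott, and Edward J. Anderson. Sample average approximation and model predictive control for multistage stochastic optimization. Preprint.

[5] Dominic S. T. Keehan, Andrew B. Philpott, and Edward J. Anderson. On the out-of-sample performance of stochastic dynamic programming and model predictive control. arXiv:2506.23097, 2025.

[6] Hans G. Kellerer. Duality theorems for marginal problems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 67:399–432, 1984.

[7] Pieter Kleer and Johan van Leeuwaarden. Optimal stopping theory for a distributionally robust seller. arXiv:2206.02477, 2022.

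[8] Daniel Zhuoyu Long, Jin Qi, and Aiqi Zhang. Supermodularity in two-stage distributionally robust optimization. *Management Science*, 70(3):1394–1409, 2024.

[9] Paul Milgrom and Ilya Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

[10] Kazuo Murota. *Discrete Convex Analysis*. Society for Industrial and Applied Mathematics, Philadelphia, PA, 2003.

[11] Jakob Nylöf, Daniel Kuhn, John Lygeros, and Giancarlo Ferrari-Trecate. Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise. arXiv:2609.27653, 2026.

[12] Jean-Charles Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16(2):191–200, 1987.

[13] R. Tyrrell Rockafellar and Roger J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.

[14] Donald M. Topkis. *Supermodularity and Complementarity*. Princeton University Press, Princeton, NJ, 1998.

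[15] Jan C. Willems and Roger W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Transactions on Automatic Control*, 13(5):539–549, 1968.

[16] Linwei Xin and David A. Goldberg. Distributionally robust inventory control when demand is a martingale. arXiv:1511.09437, 2015.
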